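# Admissible Replacements for Completely Randomized Trials: The Three-Arm Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the completely randomized trial is known to be dominated, which design can replace it without being dominated in turn? We answer this question for best-arm identification with three Gaussian arms. We give an explicit one-parameter family of efficiency exponents, each attained by a batched design that is large-deviation admissible among all adaptive designs. The family is exhaustive: a positive guarantee that respects relabeling of the arms and changes of units is attainable if and only if it lies below a member of the family. The members that dominate the completely randomized trial are attained with three batches, and no member is attained with two. For any number of arms $K\ge3$, we also show that no batched arm elimination design is admissible, and that every design is matched or dominated by an admissible one.

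## 1 Introduction

The completely randomized trial (CRT) is the default way to choose among several treatments. It divides the sample equally among the arms and deploys the one with the best average outcome. Imbens, Qin and Wager (2025) showed that this default is wasteful with three or more arms. Suitable batched arm elimination (BAE) designs make the regret of the deployed arm decay at a faster exponential rate on every instance.

An experimenter who abandons the CRT for this reason should apply the same test to its replacement. Can a BAE design itself be improved at no cost? If so, where do the improvements end, and how many interim analyses does it take to get there? No design is best on all instances (Degenne, 2023; Goldberger, 2026), so the appropriate target is admissibility. There are degenerate admissible designs, such as always deploying arm 1. To our knowledge, no admissible design with exponentially small regret on every instance has been exhibited for three or more arms.

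We construct such designs for three arms. Let $\Delta$ be the gap between the best and second-best means, and $g$ the gap between the second and third. With unit variance, the admissible rates we find are
$$
\mathfrak e_b(\theta)=\frac{1-b}{8}\,\min\left\{\Delta^2,\; b(2\Delta+g)^2+g^2\right\},\qquad 0<b\le \frac14. \tag{1}
$$
Subject to positivity and a natural symmetry requirement, there are no others.

Here is the design for $b=1/4$, given $T$ units:

1. Assign $T/4$ units to each arm.
2. Bring the two leading arms to $T/3$ units each.
3. Let $d$ be the difference between their sample means, and $L$ the amount by which their average exceeds the third sample mean. If $3|d|<L$, split the last $T/12$ units between the two leaders. Otherwise give these units to the third arm.
4. Deploy an arm using the goodness-of-fit rule of Section 2.

Its rate is exactly $9/8$ times that of the CRT on every instance. Any design that does better on one instance, even a fully sequential design, does worse on another.

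Section 2 describes the designs for general $b$. Section 3 gives the main results, including those for more than three arms, and Section 4 tabulates the rates.

### 1.1 Problem formulation

We use the model of Imbens, Qin and Wager (2025). Arm $k\in[K]$ produces independent $\mathcal N(\theta_k,\sigma^2)$ outcomes. The set $\Theta$ consists of all $\theta\in\mathbb R^K$ with a unique best arm $I^*(\theta)$. We rescale so that $\sigma=1$; our three-arm designs do not use $\sigma$.

For each $T$, a design assigns $T$ units sequentially, possibly at random, and then deploys an arm $\hat I_T$. It has *$B$ batches* if the units form at most $B$ consecutive groups, and the size and assignments of each group depend on outcomes only through earlier groups.

**Definition 1** (Imbens, Qin and Wager, 2025). The *efficiency exponent* of a design $\pi$ is
$$
\mathfrak e^\pi(\theta)=\liminf_{T\to\infty}-\frac1T\ln \mathbb E^\pi_\theta\big[\theta_{I^*}-\theta_{\hat I_T}\big].
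$$
A design $\pi'$ *dominates* $\pi$ if $\mathfrak e^{\pi'}\ge \mathfrak e^\pi$ on $\Theta$, with strict inequality somewhere. A design is *admissible* if no design dominates it.

The exponent is unchanged if regret is replaced by the probability that $\hat I_T\ne I^*$. For the CRT it equals $\Delta^2/(4K)$.

**Definition 2.** A function $f$ on $\Theta$ is *symmetric* if it is invariant under permutations of the arms and $f(c\theta+z\mathbf 1)=c^2f(\theta)$ for all $c>0$ and $z\in\mathbb R$.

We say that an arm is at *level* $v$ when it has received $vT$ units. A BAE design is given by levels $0<w_K\le\dots\le w_2$ with $2w_2+\sum_{n\ge3}w_n=1$. When $n$ arms remain, it brings them to level $w_n$ and discards one with the lowest sample mean. All BAE designs, including the CRT, have positive symmetric exponents.

### 1.2 Related work

With two arms, equal allocation is optimal for Gaussian outcomes of equal variance (Kaufmann, Cappé and Garivier, 2016) and admissible for Bernoulli outcomes (Wang, Ariu and Proutiere, 2024). Imbens, Qin and Wager (2025) answered a question of Qin (2022) by showing that it is inadmissible with more arms. Their designs generalize successive rejects (Audibert, Bubeck and Munos, 2010), and their analysis builds on Wang, Tzeng and Proutiere (2023). Li and Wan (2026) obtain other improvements on the CRT by combining uniform exploration with tracking. Admissibility of the improved designs is not established in these works.

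A second line of work fixes a measure of difficulty $H$ and maximizes $\inf_\theta H(\theta)\mathfrak e^\pi(\theta)$. Komiyama, Tsuchiya and Honda (2022) bound this value by a one-shot game and approach it through games with many batches. Khair and Komiyama (2026) show that, for the usual sum of inverse squared gaps, a tuned elimination schedule attains at least $11/12$ of the optimum. Such results concern the worst instance for one choice of $H$. Our result determines the exponent at every instance, and for three arms it solves the minimax problem for all symmetric normalizations at once.

Several ingredients are borrowed. Our converse uses the standard change of measure, with alternatives at widely separated scales as in Goldberger (2026) and Khair and Komiyama (2026). Ruling out an instance by its accumulated divergence from the data goes back to Hoeffding (1965), and batchwise divergences are central in Komiyama, Tsuchiya and Honda (2022). The main new step is an allocation rule that meets the converse on every instance.

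We leave two questions open. We do not classify admissible designs with asymmetric exponents, and for $K\ge4$ we prove that admissible designs exist without identifying their exponents.

## 2 Batched sampling with catch-up

Let $K=3$ and fix $b\in(0,1/4]$. Our design starts with a balanced batch. It then concentrates on two arms for as long as they look nearly tied and well ahead of the third. The third arm is only paused, and it resumes when this pattern disappears.

**Data.** Arms move along a finite grid of levels, which divides the outcomes of each arm into cells. A cell of length $\ell$ receives $\lfloor \ell T\rfloor$ units, and the $O(1)$ leftover units are ignored. If arm $k$ ends at level $t_k$, let $x_k$ be the step function on $[0,t_k]$ equal to the average outcome in each cell. Identifying $\theta_k$ with a constant function, put
$$
\|x-\theta\|^2=\sum_k\int_0^{t_k}(x_k(v)-\theta_k)^2\,dv,\qquad m_k(v)=\frac1v\int_0^v x_k .
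$$

**Deployment rule.** Let $\rho(\theta)=\sqrt{2\mathfrak e_b(\theta)}$. Call an arm *plausible* if it is the best arm of some $\theta\in\Theta$ with $\|x-\theta\|<\rho(\theta)$. We deploy a plausible arm if there is one, and otherwise the arm with the highest sample mean.

**Allocation rule.** Suppose arms $i,j$ are at level $s$ and the remaining arm $k$ is at level $u\le s$. The pair $\{i,j\}$ is *close* if
$$
|m_i(s)-m_j(s)|<c\left(\frac{m_i(s)+m_j(s)}2-m_k(u)\right),\qquad c=\sqrt{\frac{u(1-2s)}{s}}. \tag{2}
$$
Let $u_i=\min\{1.01^i\,b,\,1/3\}$ for $i\ge0$. The grid consists of the numbers $u_i$ and $(1-u_i)/2$. To *advance* an arm is to bring it to the next grid level.

> **Algorithm 1** (Batched sampling with catch-up)
>
> 1. Bring all three arms to level $b$.
> 2. While the levels sum to less than 1, run one batch:
>    - If all levels are equal, advance a close pair if there is one. Otherwise advance all three arms.
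>    - If one arm is at a lower level, advance the other two if they are close. Otherwise advance the lower arm.
> 3. Apply the deployment rule.

Two arms always share the top level $s$, so the rule is well defined. It also respects the budget. This is clear while $s<1/3$. If $s=(1-u_i)/2$ and budget remains, the third level is a grid point below $u_i$, so either move is affordable.

The algorithm therefore ends, after $O(\ln(1/b))$ batches, at a permutation of
$$
(s,s,u),\qquad b\le u\le \tfrac13,\qquad s=\tfrac{1-u}2. \tag{3}
$$
The grid ratio $1.01$ is chosen to keep the proof short.

## 3 Admissible designs

The analysis of Algorithm 1 rests on a deterministic fact, proved in Appendix A.

**Lemma 1.** *Whatever the outcomes, at most one arm is plausible when Algorithm 1 stops.*

**Corollary 2.** *The efficiency exponent of Algorithm 1 is at least $\mathfrak e_b$.*

*Proof.* By Lemma 1, an error under $\theta$ requires $\|x-\theta\|\ge\rho(\theta)$. Generate the outcomes of all cells in advance, whether or not they are observed. Then $T\|x-\theta\|^2$ is at most $1+o(1)$ times a chi-squared variable with a fixed number of degrees of freedom. Its tail gives the exponent $\rho(\theta)^2/2$. ∎

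The next lemma, proved in Appendix B, applies to arbitrary designs.

**Lemma 3.** *Let $K=3$ and let $\pi$ be any design.*

1. *If $\mathfrak e^\pi\ge\mathfrak e_b$ for some $b\in(0,1/4]$, then $\mathfrak e^\pi=\mathfrak e_b$.*
2. *If $\mathfrak e^\pi\ge f$ for a symmetric $f:\Theta\to(0,\infty)$, then $f\le\mathfrak e_b$ for some $b\in(0,1/4]$.*

Together these give our main result.

**Theorem 4** (The three-arm frontier). *Let $K=3$.*

1. *For each $b\in(0,1/4]$, Algorithm 1 has exponent exactly $\mathfrak e_b$ and is admissible among all designs.*
2. *A symmetric $f:\Theta\to(0,\infty)$ satisfies $f\le\mathfrak e^\pi$ for some design $\pi$ if and only if $f\le\mathfrak e_b$ for some $b\in(0,1/4]$. In particular, a design with a positive symmetric exponent is admissible if and only if that exponent is one of the $\mathfrak e_b$.*
3. *A design with exponent $\mathfrak e_b$ dominates the CRT if and only if $b\ge b_*=(3-\sqrt3)/6\approx0.2113$.*

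*Proof.* Parts 1 and 2 combine Corollary 2 and Lemma 3. For part 3, the ratio of $\mathfrak e_b$ to $\Delta^2/12$ has minimum $6b(1-b)$, attained at $g=0$, and maximum $3(1-b)/2>1$. ∎

The CRT uses one batch, and a three-arm BAE design uses at most two. An admissible improvement on the CRT needs only one more.

**Example 1** (Three-batch designs). Use the grid $\{b,\,1/3,\,(1-b)/2\}$. Bring all arms to level $b$, and then the two leaders to level $1/3$. If the leaders satisfy (2) with $c$ replaced by $1/3$, bring them to level $(1-b)/2$. Otherwise bring the third arm to level $1/3$. Apply the deployment rule of Section 2. The three batch sizes do not depend on the data, and $b=1/4$ gives the design in the introduction.

**Theorem 5** (Number of batches). *Let $K=3$.*

1. *For $0.21\le b\le1/4$, and hence for all $b\in[b_*,1/4]$, the design of Example 1 has exponent $\mathfrak e_b$ and is admissible.*
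2. *No design with at most two batches has exponent $\mathfrak e_b$, for any $b\in(0,1/4]$. Hence no such design with a positive symmetric exponent is admissible.*

The proof is in Appendix C. Our last result, proved in Appendix D, holds for any number of arms.

**Theorem 6.** *Let $K\ge3$.*

1. *No BAE design is admissible.*
2. *For every design $\pi$ there is an admissible design $\pi'$ with $\mathfrak e^{\pi'}\ge\mathfrak e^\pi$. In particular, some admissible design dominates the CRT.*

## 4 Numerical Example

The table gives three-arm exponents relative to the CRT. The entries are evaluations of exact formulas, and they do not measure small-sample performance. The BAE row uses the levels $(w_2,w_3)=(4/11,3/11)$, which maximize the guarantee of Imbens, Qin and Wager (2025). Its exponent is $\Delta^2/11$ (see Appendix D).

| Design | $g=0$ | $g=0.1\Delta$ | $g=0.25\Delta$ | $g\ge\Delta$ |
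|---|---|---|---|---|
| BAE | 1.091 | 1.091 | 1.091 | 1.091 |
| $b=1/4$ | 1.125 | 1.125 | 1.125 | 1.125 |
| $b=b_*$ | 1.000 | 1.114 | 1.183 | 1.183 |
| $b=1/8$ | 0.656 | 0.737 | 0.913 | 1.313 |
| $b=0.01$ | 0.059 | 0.080 | 0.168 | 1.485 |

Lowering $b$ gives up efficiency when the two inferior arms are similar and gains it when they differ. As $b\to0$, the exponent on instances with $g\ge\Delta$ tends to $\Delta^2/8$. This is the exponent of a trial that spends its whole budget on the top two arms.

Theorem 4 also reduces any symmetric minimax problem to a choice of $b$. For example, $H=\Delta^{-2}+(\Delta+g)^{-2}$ gives $\inf_\theta H\mathfrak e_b=(1-b)\min\{1,8b\}/8$. The maximum is $7/64$, at $b=1/8$, which equals the three-arm upper bound of Khair and Komiyama (2026).

## Appendix A: Proof of Lemma 1

Label the arms so that the final levels are as in (3), and put $h=2su=u(1-u)$. Define
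$$
d=m_1(s)-m_2(s),\qquad L=\frac{m_1(s)+m_2(s)}2-m_3(u),\qquad V=\sum_k\int_0^{t_k}\big(x_k-m_k(t_k)\big)^2 .
$$
For an instance $\theta$, put $D=\theta_1-\theta_2$ and $\Lambda=(\theta_1+\theta_2)/2-\theta_3$. Orthogonal decomposition gives
$$
\|x-\theta\|^2\ge V+\frac s2(D-d)^2+h(\Lambda-L)^2. \tag{4}
$$

We apply the Cauchy–Schwarz inequality to two kinds of linear functional. The functional $m_k(v)$ has squared norm $1/v$. The functional $m_k(v)-m_k(t_k)$ has squared norm $1/v-1/t_k$ and vanishes on constants.

Lemmas 7 and 8 use only the form (3) of the final levels, so they also apply to Example 1.

### A.1 Bounds on the radius

**Lemma 7.** *If $I^*(\theta)\in\{1,2\}$, then*
$$
4\rho^2\le(1-u)D^2+u\Lambda_+^2 \tag{5}
$$
*and*
$$
\rho\le\Big(\frac12-\frac{9u}{16}\Big)|D|+\frac{3u}4\Lambda. \tag{6}
$$

*Proof.* We first show that
$$
4\rho^2\le\tfrac34\Delta^2+\tfrac13(\Delta g+g^2). \tag{7}
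$$
Normalize $\Delta=1$ and let $y=(g+g^2)/3$. If $b\ge1/4-y$, then $4\rho^2\le1-b\le3/4+y$. Otherwise $b(1-b)\le3/16-y/2$, and
$$
4\rho^2\le4b(1-b)(1+g)+(1-b^2)g^2\le\tfrac34-2y+\tfrac34g+g^2\le\tfrac34+y .
$$

There are two configurations. If arm 3 is worst, then $(|D|,\Lambda)=(\Delta,\,g+\Delta/2)$. If it is second, then $(|D|,\Lambda)=(\Delta+g,\,(\Delta-g)/2)$.

The right side of (5) is affine in $u$, and (5) holds at $u=b$ because $\Delta\le|D|$. At $u=1/3$, its right side equals that of (7) in the first configuration. In the second it is at least as large, since $4\Lambda_+^2\ge\Delta^2-2\Delta g$. This proves (5).

Next, $\rho\le\Delta/2$ and $\rho\le7\Delta/16+g/8$. The second bound follows from the first when $g\ge\Delta/2$. When $g\le\Delta/2$ it follows from (7): the difference $4(7\Delta/16+g/8)^2-\frac34\Delta^2-\frac13(\Delta g+g^2)$ is concave in $g$ and nonnegative at both endpoints.

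Averaging the two bounds with weights $1-3u$ and $3u$ gives
$$
\rho\le\Big(\frac12-\frac{3u}{16}\Big)\Delta+\frac{3u}8\,g .
$$
The right side of (6) has the same coefficient on $\Delta$. Its coefficient on $g$ is $3u/4$ in the first configuration and $1/2-15u/16$ in the second. Both are at least $3u/8$. ∎

### A.2 What plausibility implies about the data

**Lemma 8.**

*(i) If arms 1 and 2 are both plausible, then $u>b$. Moreover, there are $\Lambda>0$, $\tau\in[0,1)$ and $\lambda=(y,y,y-\Lambda)$ such that*
$$
\|x-\lambda\|^2\le\frac{\tau u\Lambda^2}4,\qquad |d|\le\frac{(1-\tau)u\Lambda}{4s}.
$$

*(ii) Let $p,q\ge0$ satisfy $\rho\le p|D|+q\Lambda$ whenever $I^*\in\{1,2\}$, and suppose $A=2p^2/s+q^2/h\le1$. If arm 1 or 2 is plausible, then*
$$
p|d|+qL>\sqrt{(1-A)V}.
$$

*(iii) Let $0<\kappa\le2/3$ satisfy $(1-\kappa/2)^2\le4b+\kappa^2$. If arm 3 is plausible, then*
$$
\kappa|d|>4uL+2\sqrt{(u-b)V}.
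$$

*(iv) If $\{1,2\}$ satisfied the inequality in (2), with some $c>0$, at earlier levels $(s',s',u')$, then*
$$
|d|<cL+\sqrt{(\nu_0+\nu_1)V},\qquad \nu_0=\Big(2+\frac{c^2}2\Big)\Big(\frac1{s'}-\frac1s\Big),\quad \nu_1=c^2\Big(\frac1{u'}-\frac1u\Big).
$$

*Proof.* (i) By symmetry assume $d\ge0$, and let $\theta$ witness the plausibility of arm 2. Let $\lambda$ be $\theta$ with its first two coordinates replaced by their average. Expanding $\|x-\theta\|^2<\rho^2$ gives
$$
\|x-\lambda\|^2+s|D|d<E,\qquad E=\rho^2-\frac s2D^2 .
$$
We have $E\le(u-b)D^2/4$ because $\Delta\le|D|$, and $E\le u\Lambda_+^2/4$ by (5). Since $E>0$, it follows that $u>b$, $\Lambda>0$ and $E\le u|D|\Lambda/4$. Take $\tau=\|x-\lambda\|^2/E$.

(ii) For a witness $\theta$, (4) and Cauchy–Schwarz give
$$
p(|D|-|d|)+q(\Lambda-L)+\sqrt{(1-A)V}\le\|x-\theta\|<\rho\le p|D|+q\Lambda .
$$

(iii) For a witness $\theta$, put $M=-\Lambda>0$. Then $g=|D|$ and $\Delta=M-g/2$. Let $\hat g=\min\{g,\kappa M\}$. We have
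$$
4\rho^2\le(1-b)(4bM^2+\hat g^2).
$$
Indeed, use the second term of (1) if $g\le\kappa M$, and otherwise use the first term and the condition on $\kappa$. Therefore
$$
\frac s2\hat g^2+hM^2-\rho^2\ge(u-b)\Big[(1-u-b)M^2-\frac{\hat g^2}4\Big]\ge\frac{(u-b)M^2}4,
$$
where we used $1-\frac13-\frac14-\frac19>\frac14$.

In (4), substitute $(D-d)^2\ge\hat g^2-2\hat g|d|$ and $(\Lambda-L)^2\ge M^2+2ML$. This yields
$$
0>V+\frac{(u-b)M^2}4-s\kappa M|d|+4suML\ge M\Big[\sqrt{(u-b)V}-s\kappa|d|+4suL\Big].
$$
Divide by $sM$ and use $1/s\ge2$.

(iv) Let $\delta_k$ be the earlier mean of arm $k$ minus its final mean. The earlier inequality implies
$$
|d|<cL+|\delta_1-\delta_2|+c\Big(\frac{\delta_1+\delta_2}2-\delta_3\Big).
$$
For either sign of $\delta_1-\delta_2$, the last two terms form a functional that vanishes on constants and has squared norm $\nu_0+\nu_1$. ∎

### A.3 Arms 1 and 2 are not both plausible

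Suppose they are, and take $\lambda,\Lambda,\tau$ from Lemma 8(i). Since $u>b$, arm 3 was advanced at least once. Consider its last advance, from level $v$ to level $u\le1.01v$. There are two possibilities.

*Arm 3 was advanced alone or with both other arms.* Then $\{1,2\}$ was not close at levels $(s',s',v)$, for some $s'\in[v,s]$. Let $d',L'$ be the analogues of $d,L$ at these levels. The threshold in (2) satisfies $c^2=v(1/s'-2)$.

For either sign, $\pm(d'-d)-c(L'-\Lambda)$ is a linear functional of $x-\lambda$ with squared norm
$$
2\Big(\frac1{s'}-\frac1s\Big)+c^2\Big(\frac1{2s'}+\frac1v\Big)\le\frac{7c^2}{2v}.
$$
Since $1.01\cdot7/8<1$, its value is at most $c\Lambda\sqrt\tau$.

Also $c^2\ge vu/s\ge u^2/(1.01s)$ and $s\ge1/3$, so $u/(4s)\le c/2$. Hence $|d|\le(1-\tau)c\Lambda/2$, and
$$
|d'|-cL'\le c\Lambda\Big(\frac{1-\tau}2+\sqrt\tau-1\Big)=-\frac{c\Lambda}2(1-\sqrt\tau)^2<0 .
$$
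So the pair was close, a contradiction.

*Arm 3 was advanced with exactly one other arm, say arm 1.* Then $\{1,3\}$ was close at level $v$, with arm 2 at some level $u'\le v$ and threshold $c^2\le u'/v$. In particular,
$$
G(x)=m_1(v)-m_3(v)-c\Big(\frac{m_1(v)+m_3(v)}2-m_2(u')\Big)<0 .
$$
However, $G(\lambda)=(1+c/2)\Lambda$, and $G$ has squared norm $(2+c^2/2)/v+c^2/u'\le(3+c^2/2)/v$. Thus
$$
G(x-\lambda)^2\le\frac{1.01}4\Big(3+\frac{c^2}2\Big)\Lambda^2<G(\lambda)^2 .
$$
This gives $G(x)>0$, again a contradiction.

If $u=1/3$, this argument applies under every labeling of the arms, and Lemma 1 follows.

### A.4 Arm 3 is not plausible together with another arm

Now let $u<1/3$, and suppose that arm 3 and one of arms 1 and 2 are plausible.

The last advance of arms 1 and 2 was made because they were close at some levels $(s',s',u')$. Here $s'\ge1/3$, $b\le u'\le u$ and $1-2s'\le\min\{1.01u,\,1/3\}$. With $c^2=u'(1-2s')/s'$, these facts give
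$$
c^2\le\frac13,\qquad c\le\frac74u,\qquad \frac1{s'}-\frac1s\le0.045u .
$$
The constants of Lemma 8(iv) therefore satisfy
$$
\nu_0\le\frac u{10},\qquad \nu_1\le\frac{1.01(u-b)}{s'}\le\Big(\frac74\Big)^2(u-b).
$$

Apply Lemma 8(ii) with the coefficients in (6), namely $p=1/2-9u/16$ and $q=3u/4$. It gives
$$
p|d|+qL>\sqrt{(1-A)V},\qquad 1-A=\frac{u}{1-u}\Big(\frac{11}{16}-\frac{81u}{64}\Big)\ge\frac u4. \tag{8}
$$
We contradict (8) for each sign of $L$.

*Case $L\ge0$.* Put $Y=\sqrt{(u-b)V}$. Part (iii) of Lemma 8 with $\kappa=2/3$, together with part (iv), gives
$$
6uL+3Y<|d|<\tfrac74(uL+Y)+\sqrt{uV/10}.
$$
Hence $uL<|d|/6$ and $|d|<\frac{12}5\sqrt{uV/10}$. It follows that
$$
p|d|+qL\le\tfrac58|d|<\tfrac32\sqrt{uV/10}\le\sqrt{uV/4},
$$
contrary to (8).

*Case $L<0$.* We have $\nu_0+\nu_1\le u/10+1.01u(1/s+0.015)\le1.1u/s$. So Lemma 8(iv) gives $p|d|+qL<p\sqrt{1.1uV/s}$. This contradicts (8) provided that
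$$
0.55\Big(1-\frac{9u}8\Big)^2\le\frac{11}{16}-\frac{81u}{64}.
$$
This inequality holds at $u=0$ and $u=1/3$, and hence in between by convexity. The proof of Lemma 1 is complete. ∎

## Appendix B: Proof of Lemma 3

Let $N_T$ be the vector of final sample counts. We use a form of the change of measure that allows the means to vary during the trial.

**Lemma 9.** *Let $\mu_k$ be step functions on $[0,1]$. Under $Q_T$, let the $\ell$-th outcome of arm $k$ be $\mathcal N(\mu_k(\ell/T),1)$, independently. Suppose $(j,w)$ lies in the support of a subsequential weak limit of the $Q_T$-law of $(\hat I_T,N_T/T)$. Then, for every $\theta\in\Theta$ with $I^*(\theta)\ne j$,*
$$
2\mathfrak e^\pi(\theta)\le\sum_k\int_0^{w_k}(\mu_k-\theta_k)^2 .
$$

*Proof.* Call the right side $C$, and fix $\epsilon>0$. Along the subsequence, the event $\{\hat I_T=j,\ \|N_T/T-w\|_\infty<\epsilon\}$ eventually has $Q_T$-probability bounded away from zero.

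On this event, the log-likelihood ratio of $Q_T$ to $\mathbb P_\theta$ is at most $T(C/2+O(\epsilon))$ plus a centered partial sum for each arm. By Kolmogorov's maximal inequality, these sums are $o(T)$ in $Q_T$-probability, uniformly in the sample counts. Thus $\mathbb P_\theta(\hat I_T=j)\ge\exp\{-T(C/2+O(\epsilon))-o(T)\}$ along the subsequence. Let $\epsilon\to0$. ∎

In both parts of Lemma 3, $\pi$ has a positive exponent, so its error probability tends to zero on each instance.

Fix $\lambda=(y,y,z)$ with $z<y$, and fix $j\in\{1,2\}$. Choose instances $\lambda^n\to\lambda$ with best arm $j$. For $\mu=\lambda^n$, every support point in Lemma 9 has the form $(j,w^n)$. Every accumulation point $w$ of such $w^n$ satisfies
$$
2\mathfrak e^\pi(\theta)\le\sum_kw_k(\theta_k-\lambda_k)^2\qquad\text{whenever } I^*(\theta)\ne j. \tag{9}
$$

**Part 1.** We show that $w=(a,a,b)$, where $a=(1-b)/2$. By symmetry take $j=2$.

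Applying (9) to $\theta=\lambda+(1,0,0)$ shows that $w_1>0$. Next take $\theta=\lambda+\delta(w_2,-w_1,0)$ with $\delta>0$ small. Since $\mathfrak e^\pi\ge\mathfrak e_b$, we obtain
$$
\frac{1-b}4\le\frac{w_1w_2}{w_1+w_2}\le\frac{1-w_3}4 .
$$
So $w_3\le b$, and equality forces $w_1=w_2$.

Now take $\theta=R(-w_3,-w_3,1-w_3)$ and let $R\to\infty$. This gives $b(1-b)\le w_3(1-w_3)$, so $w_3=b$ as claimed.

We may always choose $j\ne I^*(\theta)$. Hence (9) holds with $w=(a,a,b)$ for every $\theta\in\Theta$ and, by continuity, for all $z\le y$. The same is true after relabeling the arms. Two choices of $\lambda$ now give the two terms of (1):

- Put the weights $a$ on the top two arms of $\theta$, tie those arms at their midpoint, and leave the third unchanged. This gives $2\mathfrak e^\pi\le(1-b)\Delta^2/4$.
- Put the weights $a$ on the bottom two arms, and tie all three arms at the weighted mean. This gives $2\mathfrak e^\pi\le(1-b)[b(2\Delta+g)^2+g^2]/4$.

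Thus $\mathfrak e^\pi\le\mathfrak e_b$.

**Part 2.** Take $w$ from (9) with $\lambda=(0,0,-1)$ and $j=2$. Since $f$ is symmetric, shifting and rescaling give
$$
2f(\theta)\le\sum_kw_k(\theta_k-\lambda_k)^2
$$
for every $\lambda=(y,y,z)$ with $z\le y$, whenever $I^*(\theta)\ne2$.

For $\theta_1>\theta_2\ge\theta_3$, the first choice of $\lambda$ above gives $2f\le(1-w_3)\Delta^2/4$. When arm 3 is best, take $z=y$, average the bound with the one obtained by exchanging $\theta_1$ and $\theta_2$, and minimize over $y$. This gives $2f\le(1-w_3)[w_3(2\Delta+g)^2+g^2]/4$.

By permutation invariance, $f$ is bounded everywhere by formula (1) with $b=w_3$. Positivity of $f$ at $g=0$ forces $w_3>0$. If $w_3>1/4$, the first bound gives $f\le3\Delta^2/32=\mathfrak e_{1/4}$. ∎

## Appendix C: Proof of Theorem 5

Write $a=(1-b)/2$.

**Part 1.** By the proof of Corollary 2 and by Lemma 3, it suffices to show that at most one arm is plausible at the end.

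*The final levels are all $1/3$.* Suppose two arms are plausible, and label them 1 and 2. Lemma 8(i) gives $\|x-\lambda\|^2\le\tau\Lambda^2/12$ and $|d|\le(1-\tau)\Lambda/4$. For $k=1,2$,
$$
m_k(b)-m_3(b)\ge\Lambda\big(1-1/\sqrt{6b}\big)>0,
$$
so these arms led after the first batch. Their advantage $L'$ over arm 3 after the second batch satisfied
$$
L'\ge\Lambda\Big(1-\sqrt{\tfrac\tau{12}\big(\tfrac32+\tfrac1b\big)}\Big)\ge\Lambda\big(1-\tfrac34\sqrt\tau\big)>\tfrac34(1-\tau)\Lambda\ge3|d| .
$$
The last batch would then have gone to the leaders, a contradiction.

*The final levels are $(a,a,b)$.* By Lemma 8(i), arms 1 and 2 are not both plausible. Suppose arm 3 is plausible.

Since $b\ge0.21$, Lemma 8(iii) applies with $\kappa=0.15$ and gives $L\le|d|/5.6$. Lemma 8(iv) applies with $c=1/3$, $\nu_1=0$ and $\nu_0=\frac{37}{18}(3-1/a)\le0.963$. Together they give $|d|\le1.05\sqrt V$.

If $I^*\in\{1,2\}$, then $\Delta\le|D|$ and $\Delta\le|D|/2+\Lambda$. Hence
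$$
\rho\le\sqrt{a/2}\,\Delta\le p|D|+q\Lambda,\qquad (p,q)=\sqrt{a/2}\,(0.8,\,0.4).
$$
For these coefficients, $A=0.64+0.04/b\le0.831$, and
$$
p|d|+qL\le0.445\,(0.8+0.4/5.6)(1.05)\sqrt V\le0.41\sqrt V\le\sqrt{(1-A)V}.
$$
By Lemma 8(ii), neither arm 1 nor arm 2 is plausible.

**Part 2.** Suppose a two-batch design has exponent $\mathfrak e_b$, and fix $\eta>0$. Appendix B showed that every accumulation point $w$ in (9) equals $(a,a,b)$. So there is an instance $\lambda'$, as near to $(0,0,-1)$ as we like, under which $N_T/T$ is within $\eta$ of $(a,a,b)$ with probability tending to one.

The same holds after relabeling, and the law of the first-batch counts does not depend on the instance. Therefore the first batch gives every arm at most $(b+\eta)T$ units with probability tending to one.

Fix $y=(y_1,y_2,0)$. Let $\mu_k=\lambda'_k$ on $[0,b+\eta]$ and $\mu_k=Ry_k$ afterwards. The final counts depend on outcomes only through the first batch, so under $Q_T$ they remain within $\eta$ of $(a,a,b)$ with probability tending to one.

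Apply Lemma 9 at $R\theta$ and divide by $R^2$. Let $R\to\infty$ and $\eta\to0$ along a sequence on which the arm $j$ is constant. For every $\theta\in\Theta$ with $I^*(\theta)\ne j$, we get
$$
\rho(\theta)^2\le b\sum_{k=1}^3\theta_k^2+(a-b)\sum_{k=1}^2(\theta_k-y_k)^2. \tag{10}
$$
We choose $y$ so that (10) fails for two instances with different best arms.

Start with $(y_1,y_2)=(1/2,-1/2)$ and $\theta=(1-z,-z,-z)$, for which $\rho^2=b(1-b)$. At $z=1/2$, the right side of (10) equals $3b/4\le b(1-b)$ and has derivative $b>0$ in $z$. So (10) fails for $z$ slightly below $1/2$. It still fails after $y_2$ is decreased slightly, which makes $y_1+y_2<0$.

For $\theta=M(-b,-b,1-b)$, the right side of (10) minus the left side is $2Mb(a-b)(y_1+y_2)+O(1)$. This is negative for large $M$.

The two instances have best arms 1 and 3, so no choice of $j$ is possible. The last claim of the theorem follows from Theorem 4. ∎

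## Appendix D: Proof of Theorem 6

### D.1 BAE designs are inadmissible

Represent the data as in Section 2, using the grid $\{w_n\}$. The data compatible with a given elimination order, allowing ties, form a closed convex cone with nonempty interior. Let $\rho_j(\theta)$ be the least distance from $\theta$ to such a cone, over the orders that eliminate arm $j$. Each distance is measured in the norm of its own order.

The function $\rho_j$ is continuous and positively homogeneous. By Cramér's theorem, $\mathfrak e^{\rm BAE}(\theta)=\rho_j(\theta)^2/2$ when $I^*(\theta)=j$. To bound $\rho_j(\theta)$ from above, it suffices to specify data until $j$ is eliminated, since later data can be set equal to $\theta$.

Suppose the best arm is eliminated when $n$ arms remain. Apply Cauchy–Schwarz to its sample mean minus the average of the other survivors' means. This gives the bound of Imbens, Qin and Wager (2025):
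$$
\|x-\theta\|^2\ge w_n\frac{n-1}n\Delta^2. \tag{11}
$$
Let $\gamma=\min_nw_n(n-1)/n$.

**Case 1: $\gamma=w_2/2$.** Take constant data with the top two arms tied at their midpoint and the others unchanged. Together with (11), this shows that $\mathfrak e^{\rm BAE}=\gamma\Delta^2/2$.

Put $S=\sum_{n=4}^Kn/(n-1)$. The budget constraint gives
$$
\gamma\le\frac1{11/2+S}<\gamma':=\frac1{16/3+S}.
$$
Define a new design that eliminates at levels $\gamma'n/(n-1)$ for $n=K,\dots,4$. On the three survivors it runs Example 1 with $b=1/4$ and budget $16\gamma'T/3$. Their existing $4\gamma'T/3$ outcomes serve as its first batch. For $K=3$, the new design is Example 1 itself.

By (11), elimination of the best arm has exponent at least $\gamma'\Delta^2/2$. For each fixed triple containing the best arm, Example 1 applied to that triple's outcome sequences errs with exponent at least
$$
\frac{16\gamma'}3\cdot\frac{3\Delta^2}{32}=\frac{\gamma'\Delta^2}2 .
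$$
A union bound over triples shows that the new design dominates.

**Case 2: $\gamma<w_2/2$.** We change only the deployment rule. Deploy arm 1 if $\|x-\theta\|\ge\rho_{I^*(\theta)}(\theta)$ for all $\theta\in\Theta$ with $I^*(\theta)\ne1$. Otherwise deploy the BAE choice.

When arm 1 is best, this change only removes errors. When another arm is best, the chi-squared bound of Corollary 2 shows that the added errors have exponent at least $\mathfrak e^{\rm BAE}$. It remains to show a strict gain, which we do at $\theta^0=(1,0,\dots,0)$.

By the equality case of (11), $\rho_1(\theta^0)^2=\gamma$, and there are finitely many minimizers $x^*$, each with its elimination order. In each, arm 1 is eliminated from a set $J$ of $n\ge3$ arms, where $w_n(n-1)/n=\gamma$. The data equal $1/n$ on $J$ up to level $w_n$, and zero everywhere else. Minimality of $w_n(n-1)/n$ implies $w_{n-1}>w_n$.

Fix such an $x^*$ and an arm $j\ne1$. We claim that $\phi(\theta)=\|x^*-\theta\|-\rho_j(\theta)$ has positive infimum on $\{\theta\in\mathbb R^K:\theta_j=\max_k\theta_k\}$.

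*First, $\phi>0$.* With suitable tie-breaking, the data in $x^*$ up to level $w_n$ already eliminate $j$. The arms in $J\setminus\{1\}$ have further data equal to zero. So $\phi(\theta)>0$ unless $\theta$ vanishes on $J\setminus\{1\}$. Suppose it does.

- If $j\in J$, then $j$ ties for best with another arm. Thus $\rho_j(\theta)=0<\|x^*-\theta\|$.
- If $j\notin J$, replace the data on $J\setminus\{1\}$ by zero. This still permits the elimination of $j$, and it strictly reduces the distance to $\theta$.

*Second, $\phi\to\infty$ at infinity.* By homogeneity and compactness, it suffices to show that $\rho_j(\theta)<\|\theta\|$ for $\theta\ne0$. A first batch in which all arms are tied gives
$$
\rho_j(\theta)^2\le w_K\min_z\sum_k(\theta_k-z)^2\le\|\theta\|^2 .
$$
Equality on the right requires that $\sum_k\theta_k=0$ and that $\theta$ be supported on arms stopped at level $w_K$. In that case $w_{K-1}=w_K$, and $\theta_k<0$ for some $k\ne j$. Take first-batch data equal to $\theta_k$ on arm $k$ and zero elsewhere. These permit eliminating $k$ and then $j$, at a strictly smaller distance.

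This proves the claim. By the triangle inequality, the new rule deploys arm 1 on a neighborhood of every minimizer $x^*$. Its errors at $\theta^0$ therefore require $\|x-\theta^0\|^2\ge\gamma+\epsilon$ for some $\epsilon>0$, which is a strict gain.

### D.2 Admissible improvements exist

Let $\delta=\|\theta-\theta'\|_\infty$ and $q>1$. Under any design, iterated conditioning bounds the $q$-th moment of $d\mathbb P_{\theta'}/d\mathbb P_\theta$ by $\exp\{q(q-1)T\delta^2/2\}$. If $\theta$ and $\theta'$ have the same best arm, Hölder's inequality gives
$$
\mathfrak e^\pi(\theta')\ge(1-1/q)\,\mathfrak e^\pi(\theta)-(q-1)\delta^2/2 .
$$
Hence the exponent of every design is a continuous map from $\Theta$ to $[0,\infty]$.

Choose a dense sequence $\theta^1,\theta^2,\dots$ in $\Theta$, and let $\Phi(\pi)=\sum_k2^{-k}\arctan\mathfrak e^\pi(\theta^k)$. Start from $\pi_1=\pi$. Among designs with exponent at least $\mathfrak e^{\pi_n}$, choose $\pi_{n+1}$ within $1/n$ of the supremum of $\Phi$.

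Choose increasing $T_n$ such that, for all $T\ge T_n$ and $k\le n$,
$$
\arctan\Big(-\frac1T\ln\mathbb P^{\pi_n}_{\theta^k}(\hat I_T\ne I^*)\Big)\ge\arctan\mathfrak e^{\pi_n}(\theta^k)-\frac1n .
$$
Let $\pi'$ follow $\pi_n$ when $T_n\le T<T_{n+1}$. For every $n$, we have $\mathfrak e^{\pi'}\ge\mathfrak e^{\pi_n}$ on the dense sequence, and hence everywhere.

If $\mathfrak e^{\pi''}\ge\mathfrak e^{\pi'}$, then $\Phi(\pi'')\le\Phi(\pi')+1/n$ for every $n$. The two exponents thus agree on the dense sequence, and hence everywhere. So $\pi'$ is admissible. When $\pi$ is the CRT, part 1 shows that $\pi'$ must improve on it somewhere. ∎
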